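\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
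\renewcommand{\epsilon}{\varepsilon}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{A One-Dimensional Common Noise Restores Uniqueness in Smooth, Non-Degenerate Mean-Field Control Problems and Games on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider mean-field control problems and games on the $d$-dimensional torus with controlled drift and non-degenerate additive idiosyncratic noise. We construct an arbitrarily small vector field $C(t,x)$, continuous in time and $C^3$ in space, for which the common noise $C(t,X_t)\dd W^0_t$, driven by one scalar Brownian motion, makes the forward--backward system of the maximum principle uniquely solvable. The same field works for every horizon, every initial law and all data that are Lipschitz functions of the law with values in $C^{d+6}$ and satisfy a linear growth condition. No monotonicity, convexity in the law or smallness of the data is assumed.

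It follows that such games have exactly one equilibrium if the running cost is strongly convex in the control and has derivatives of linear growth. For control problems with quadratic control cost, the maximum principle becomes sufficient, a unique optimal control exists, and the first adjoint state is given by the Lions derivative of the value function, which is Lipschitz continuous.
\end{abstract}

\noindent{\small\textit{Mathematics Subject Classification (2020) --- 49N80, 93E20, 60H50, 49K45, 60H15}}

\noindent{\small\textit{Keywords and phrases --- common noise, regularization by noise, stochastic maximum principle, mean-field control, mean-field game, backward SPDE, decoupling field}}

\tableofcontents

\section{Introduction}
Consider the problem of minimizing the cost functional
\begin{equation}\label{eq:cost}
J(\alpha)=\E\left[\int_0^T \frac12|\alpha_t|^2+f(\mu_t)\dd t+g(\mu_T)\right]
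\end{equation}
over the set $\A$ of square-integrable, progressively measurable controls with values in $\R^d$. The state moves on the torus $\T^d$ according to
\begin{equation}\label{eq:state}
\mathrm{d}X_t=\alpha_t\dd t+\sqrt2\dd W^1_t+C(t,X_t)\dd W^0_t,\qquad X_0=x_0.
\end{equation}
Here $W^1$ is a $d$-dimensional Brownian motion, the common noise $W^0$ is an independent \emph{scalar} Brownian motion, and $\mu_t=\cL(X_t\mid\cF^0_t)$ is the conditional law of the state. By the maximum principle, an optimal control has the form $\alpha=-p$, where
\begin{equation}\label{eq:ham}
\begin{aligned}
\mathrm{d}X_t&=H_p(X_t,\mu_t,p_t)\dd t+\sqrt2\dd W^1_t+C(t,X_t)\dd W^0_t,\\
\mathrm{d}p_t&=-\big(H_x(X_t,\mu_t,p_t)+C_x^*(t,X_t)r_t\big)\dd t+q_t\dd W^1_t+r_t\dd W^0_t+\mathrm{d}N_t,\\
p_T&=G_x(X_T,\mu_T).
\end{aligned}
\end{equation}
In this system $H=-\frac12|p|^2+F(x,\mu)$, and $F_x$, $G_x$ are the Lions derivatives of $f$, $g$. The orthogonal martingale $N$ occurs only if $\cF^0$ is larger than the filtration of $W^0$. For general $H$ and $G$, the same system is the first-order condition for an equilibrium of a mean-field game.

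We will construct one arbitrarily small field $C$ for which \eqref{eq:ham} has exactly one solution, for every $T$, every $x_0$ and all $H,G$ that are smooth, Lipschitz in the law and satisfy $|H_x|\le L_0(1+|p|)$ (Theorem \ref{thm:main}; the precise conditions are in Assumption \ref{ass:data}).

The stochastic maximum principle goes back to Bismut \cite{Bismut} and Peng \cite{Peng90}, and McKean--Vlasov versions were obtained in \cite{CD15,BLM}. Spille and Stannat \cite{SS} recently proved Peng's principle in the presence of common noise. Their result is a necessary condition and presupposes an optimal control. They also argue heuristically that the adjoint states are derivatives of the value function $v$, in particular that $p_t=v_\mu(t,\mu_t)(X_t)$, and leave a rigorous treatment open \cite[Remark 6.3]{SS}. Without common noise, relations of this kind are proved in \cite{CNW} when $v$ is assumed to be smooth.

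Sufficiency of the principle, uniqueness of optimal controls and differentiability of $v$ are all tied to the well-posedness of \eqref{eq:ham}, and so is uniqueness in mean-field games \cite{LL,HMC}. Well-posedness is known under convexity or monotonicity conditions \cite{CD15,CDLL,GMMZ} and on short horizons \cite{CD,MZZ}. In general it fails. For non-convex problems without common noise, $v$ need not be differentiable, and it is known to be smooth on an open and dense set \cite{BC,CS}.

In finite dimensions, a non-degenerate noise makes forward--backward SDEs well posed on every horizon \cite{MPY,Del02}. It is therefore natural to ask whether a common noise can do the same in the mean-field setting. This is known for linear-quadratic games \cite{FT}, where only the mean of the law matters, and on finite state spaces \cite{BCCD}; see also \cite{CJ} for forward equations that depend on the conditional mean. For general dependence on a law on a continuous state space, the positive results known to us use infinitely many Brownian motions. They include the randomized equilibria of Delarue \cite{Del19}, the one-dimensional games of Delarue and Ouknine \cite{DO}, the forward equations of Marx \cite{Marx} and the Bellman equations of Delarue, Martini and Sodini \cite{DMS}. To our knowledge, no finite-dimensional noise was known to restore uniqueness in this generality. Additive noise does not (cf. Section \ref{sec:example}).

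There are two obstacles. The first is degeneracy. The common noise acts on the second Lions derivative of $v$ through
\[
\frac12\iint\big\langle v_{\mu\mu}(t,\mu)(x,y),C(t,x)\otimes C(t,y)\big\rangle\,\mu(\mathrm{d}x)\mu(\mathrm{d}y),
\]
the term that \cite{SS} associates with the third adjoint state. At each time it has rank one, whereas the state space is infinite-dimensional. The second obstacle is a loss of derivatives. Girsanov's theorem removes a feedback only if it lies in the Cameron--Martin space of the noise. But the feedback is computed from an equation with the noise in its coefficients, and an infinite-dimensional noise is rougher than its Cameron--Martin space.

To deal with the first obstacle, we attach a different time frequency to each spatial Fourier mode of $C$. The time average of $C(t,x)\otimes C(t,y)$ then has high rank, and a shift of $W^0$ can cancel any smooth drift up to a small error. For the second, we show that the \emph{backward} equation does not lose derivatives, because the contributions of different modes are almost orthogonal (Lemmas \ref{lem:tensor} and \ref{lem:block}). The cost of the shift is thus bounded independently of the number of modes, while the error tends to zero.

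Several ingredients are classical. Removing the drift by a change of measure is the mechanism of \cite{FT,Marx}. Steering finitely many modes and treating the others as a perturbation is familiar from the ergodic theory of SPDEs \cite{HM}, and generating directions by fast oscillations from geometric control \cite{SL}. We also use the stochastic HJB equation of \cite{Peng92,CDLL} and the continuation of decoupling fields from \cite{Del02}.

Section \ref{sec:prelim} fixes the setting. The noise is constructed in Section \ref{sec:noise}. Section \ref{sec:hjb} links the adjoint equation to the stochastic HJB equation, and Section \ref{sec:coupling} proves the global Lipschitz estimate. Section \ref{sec:main} contains the main theorem and its consequences for control problems and games, and Section \ref{sec:example} an example. The short-time theory is given in the appendix.

\section{Preliminaries}\label{sec:prelim}
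Let $\T^d=\R^d/(2\pi\mathbb{Z})^d$, and let $\cP$ be the space of probability measures on $\T^d$ with the $1$-Wasserstein distance $\W$. State processes take values in $\R^d$, functions of $x$ are periodic, and laws are projected to $\T^d$. We fix
\[
m:=d+4 .
\]
With $\langle k\rangle=(1+|k|^2)^{1/2}$, the Sobolev space $\bH^j$ on $\T^d$ has the norm $\|\phi\|_j^2=\sum_k\langle k\rangle^{2j}|\hat\phi(k)|^2$ and the scalar product $\langle\cdot,\cdot\rangle_j$. We use the same notation for vector and matrix fields, and write $\Pi_n$ for the projection onto the frequencies $|k|\le n$. Note that $\bH^m\subset C^3$.

As in \cite{CD,SS}, we work on a product space $\Omega=\Omega^0\times\Omega^1$ with the augmented product filtration $(\cF_t)$. The filtration $(\cF^1_t)$ is generated by $W^1$ and an independent, uniformly distributed variable. The filtration $(\cF^0_t)$ is any filtration satisfying the usual conditions for which $W^0$ is a Brownian motion, so additional common randomness is allowed. In Sections \ref{sec:noise}--\ref{sec:coupling} and in the appendix, it is the augmented filtration of $W^0$. The conditional law $\cL(X_t\mid\cF^0_t)$ is the law of $X_t(\omega^0,\cdot)$ under $\P^1$. We write $\E_t=\E[\,\cdot\mid\cF^0_t]$.

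\begin{definition}
A solution of \eqref{eq:ham} on $[t_0,T]$ is an adapted tuple $(X,p,q,r,N)$ satisfying the equations, such that
\[
\E\Big[\sup_t|X_t|^2+\sup_t|p_t|^2+\int_{t_0}^T|q_t|^2+|r_t|^2\dd t\Big]<\infty
\]
and $N$ is a square-integrable martingale, orthogonal to $W^0$ and $W^1$, with $N_{t_0}=0$.
\end{definition}

\begin{assumption}\label{ass:data}
The functions $H:\T^d\times\cP\times\R^d\to\R$ and $G:\T^d\times\cP\to\R$ satisfy:
\begin{enumerate}[(i)]
\item $\mu\mapsto H(\cdot,\mu,\cdot)$ is Lipschitz from $\cP$ to $C^{d+6}(\T^d\times\{|p|\le R\})$ for every $R$;
\item $\mu\mapsto G(\cdot,\mu)$ is Lipschitz from $\cP$ to $C^{d+6}(\T^d)$;
\item $|H_x(x,\mu,p)|\le L_0(1+|p|)$ for some constant $L_0$.
\end{enumerate}
\end{assumption}

\begin{definition}
The data have \emph{size at most $L$} if $T\le L$ and the maps $\mu\mapsto H(\cdot,\mu,\cdot)\in C_b^{m+2}(\T^d\times\R^d)$ and $\mu\mapsto G(\cdot,\mu)\in\bH^{m+1}$ are bounded by $L$ and $L$-Lipschitz.
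\end{definition}

The next lemma will reduce Assumption \ref{ass:data} to data of finite size.

\begin{lemma}\label{lem:pbound}
Let $G_x$ be bounded, let $|C_x|\le1$ and let (iii) hold. For arbitrary adapted $X$ and $\mu$, every square-integrable solution of the backward equation in \eqref{eq:ham} satisfies $|p_t|\le R$, where $R^2=e^{(3L_0+1)T}(\|G_x\|_\infty^2+L_0T)$.
\end{lemma}
\begin{proof}
Put $\lambda=3L_0+1$. The drift of $e^{\lambda t}|p_t|^2$ is at least
\[
e^{\lambda t}\big(\lambda|p_t|^2-2|p_t|\big(L_0(1+|p_t|)+|r_t|\big)+|r_t|^2\big)\ge-L_0e^{\lambda t}.
\]
Integrate over $[t,T]$ and condition on $\cF_t$.
\end{proof}

We will use Moser's inequality \cite[Chapter 13, \S3]{Taylor}: for $\Phi\in C^m_b(\T^d\times\R^d)$ and $w\in\bH^m$,
\begin{equation}\label{eq:moser}
\|\Phi(\cdot,w)\|_m\le K\|\Phi\|_{C^m}(1+\|w\|_\infty)^{m-1}(1+\|w\|_m).
\end{equation}
Suppose that the data have size at most $L$, that $\Phi\in\{H,H_p\}$ and that $\|u\|_{m+1},\|u'\|_{m+1}\le M$. Since $\bH^m$ is an algebra, \eqref{eq:moser} and the mean value theorem give
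\begin{equation}\label{eq:nemytskii}
\begin{aligned}
\|\Phi(\cdot,\mu,\nabla u)\|_m&\le K,\\
\|\Phi(\cdot,\mu,\nabla u)-\Phi(\cdot,\mu',\nabla u')\|_m&\le K\big(\W(\mu,\mu')+\|u-u'\|_{m+1}\big),
\end{aligned}
\end{equation}
with $K=K(d,L,M)$. The letter $K$ denotes constants that may change from line to line.

\section{The Common Noise}\label{sec:noise}
The data $H$ and $G$ play no role in this section, and $K$ depends only on $d$.

\subsection{The Two Required Properties}
On an interval $[t,t_1]\subset[0,\infty)$, consider the linear backward SPDE
\begin{equation}\label{eq:linear}
-\mathrm{d}u_s=\big(\Delta u_s+\cC_s(u_s,Z_s)+\phi_s+\psi_s\big)\dd s-Z_s\dd W^0_s,\qquad u_{t_1}=\zeta,
\end{equation}
understood in $L^2(\T^d)$, where
\[
\cC_s(u,Z):=\tfrac12\langle C(s)\otimes C(s),\nabla^2u\rangle+\langle C(s),\nabla Z\rangle .
\]
All processes are $\cF^0$-progressive. We measure solutions and data by
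\begin{align*}
\cN(u,Z)&:=\sup_{s\in[t,t_1]}\|u_s\|_{m+1}^2+\int_t^{t_1}\|u_s\|_{m+2}^2+\|Z_s\|_{m+1}^2\dd s,\\
\cD&:=\|\zeta\|_{m+1}^2+\int_t^{t_1}\|\phi_s\|_m^2\dd s+\Big(\int_t^{t_1}\|\psi_s\|_{m+1}\dd s\Big)^2 .
\end{align*}
Let $\bX$ be the Banach space of pairs $(u,Z)$, with $u$ continuous in $\bH^{m+1}$, for which the norm $\E[\cN(u,Z)]^{1/2}$ is finite.

\begin{lemma}\label{lem:heat}
Let $C=0$, $t_1-t\le1$ and $\E[\cD]<\infty$. Then \eqref{eq:linear} has a unique solution in $\bX$, and $\E[\cN(u,Z)]\le K\E[\cD]$.
\end{lemma}
\begin{proof}
Each Fourier coefficient solves a scalar linear BSDE, which is well posed. For data with finitely many modes, It\^o's formula gives
\begin{multline*}
\|u_s\|_{m+1}^2+\int_s^{t_1}2\|\nabla u\|_{m+1}^2+\|Z\|_{m+1}^2\dd\tau\\
=\|\zeta\|_{m+1}^2+2\int_s^{t_1}\langle u,\phi+\psi\rangle_{m+1}\dd\tau-2\int_s^{t_1}\langle u,Z\rangle_{m+1}\dd W^0.
\end{multline*}
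Since $|\langle u,\phi\rangle_{m+1}|\le\|u\|_{m+2}\|\phi\|_m$, the middle term on the right is at most $4\cN^{1/2}\cD^{1/2}$. Take expectations to bound the integrals, and then use the BDG and Young inequalities to bound the supremum. For general data, the estimate shows that the Fourier truncations converge in $\bX$.
\end{proof}

We denote by $\cS\phi$ the solution for $C=0$ and $\zeta=\psi=0$. The proof works for any Sobolev index in place of $m$. Hence $\cS\phi$ is defined, and depends continuously on $\phi$ in the corresponding weaker norm, for every square-integrable $\phi$ with values in $L^2(\T^d)$.

\begin{definition}\label{def:regular}
A continuous map $C:\R\to C^3(\T^d;\R^d)$ with $\sup_s\|C(s)\|_{C^3}\le1$ is \emph{regular} if, on every interval of length at most one, the operator $\cK_C(u,Z):=\cS(\cC(u,Z))$ maps $\bX$ into itself with norm at most $\frac12$.
\end{definition}

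Regularity does not require that $C(s)\in\bH^m$.

\begin{lemma}\label{lem:linear}
Let $C$ be regular, $t_1-t\le L$ and $\E[\cD]<\infty$. Then \eqref{eq:linear} has a unique solution in $\bX$, and
\begin{equation}\label{eq:linest}
\E_t[\cN(u,Z)]\le K_0\,\E_t[\cD],\qquad K_0=K_0(d,L).
\end{equation}
\end{lemma}
\begin{proof}
If $t_1-t\le1$, the equation says that $(I-\cK_C)(u,Z)$ is the solution from Lemma \ref{lem:heat}, and $I-\cK_C$ is inverted by a Neumann series. Longer intervals are split into unit pieces. The conditional form follows by multiplying the data by indicators of events in $\cF^0_t$.
\end{proof}

The second property says that a shift $\gamma$ of $W^0$ can imitate a given drift $\beta$.

\begin{definition}\label{def:absorbing}
The field $C$ is \emph{$(\Gamma,\delta)$-absorbing} if for every $t$ there is a bounded measurable kernel $\Psi$ with values in $\bH^m$ that has the following property. For a bounded measurable path of vector fields $\beta:[t,t+1]\to\bH^m$, put
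\[
\gamma[\beta]_s:=\int_t^s\langle\Psi(s,\tau),\beta_\tau\rangle_m\dd\tau,\qquad \beta^*_s:=\sup_{\tau\in[t,s]}\|\beta_\tau\|_m .
\]
Then, for all $s\in[t,t+1]$,
\begin{align}
\int_t^s\gamma[\beta]_\tau^2\dd\tau&\le\Gamma^2(s-t)(\beta^*_s)^2,\label{eq:abs1}\\
\Big\|\int_t^s\beta_\tau-C(\tau)\gamma[\beta]_\tau\dd\tau\Big\|_{C^2}&\le\delta\beta^*_s.\label{eq:abs2}
\end{align}
\end{definition}

\subsection{The Oscillating Fields}
Let $e_1,\dots,e_d$ be the standard basis of $\R^d$. For $n\in\mathbb{N}$, enumerate as $\sigma_1,\sigma_2,\dots$ the finitely many vector fields
\[
e_i,\qquad \sqrt2\langle k\rangle^{-m}\cos(k\cdot x)e_i,\qquad\sqrt2\langle k\rangle^{-m}\sin(k\cdot x)e_i,
\]
where $0<|k|\le n$ and only one of $\pm k$ is used. They form an orthonormal basis of $\Pi_n\bH^m$, and
\begin{equation}\label{eq:diag}
\sum_j\sigma_j(x)\otimes\sigma_j(x)=\theta_nI,\qquad\theta_n=\sum_{|k|\le n}\langle k\rangle^{-2m}\le K .
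\end{equation}
For $h>0$, define
\[
\Sigma(s,x)=\Sigma_{n,h}(s,x):=\sum_j\rho_j(s)\sigma_j(x),\qquad\rho_j(s):=\sqrt2\cos(4^js/h).
\]
On every interval of length $2\pi h$, with normalized Lebesgue measure, the $\rho_j$ are orthonormal and have mean zero. As $m-3>d$, we have, uniformly in $n$, $h$ and $s$,
\begin{equation}\label{eq:wiener}
\|\Sigma(s)\|_{C^3}+\sum_k|\hat\Sigma(s,k)|\le K .
\end{equation}
The norm $\|\Sigma(s)\|_m$ is not bounded in $n$. The next two lemmas show that this does no harm in the backward equation. The first is the usual proof of the algebra property of $\bH^m$, applied to a tensor instead of a single product.

\begin{lemma}\label{lem:tensor}
For any vector fields $z_j\in\bH^m$,
\[
\Big\|\sum_j\langle\sigma_j,z_j\rangle\Big\|_m^2\le K\sum_j\|z_j\|_m^2,
\]
where $\langle\sigma_j,z_j\rangle$ is the pointwise scalar product.
\end{lemma}
\begin{proof}
Put $\Theta(k,k')=\sum_j\hat\sigma_j(k)\otimes\hat z_j(k')$. By orthonormality of the $\sigma_j$,
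\[
\sum_{k,k'}\langle k\rangle^{2m}\langle k'\rangle^{2m}|\Theta(k,k')|^2=\sum_j\|z_j\|_m^2 .
\]
The $l$-th Fourier coefficient of $\sum_j\langle\sigma_j,z_j\rangle$ is $\sum_k\operatorname{tr}\Theta(k,l-k)$. Since $\max(|k|,|l-k|)\ge|l|/2$ and $2m>d$,
\[
\sum_k\langle k\rangle^{-2m}\langle l-k\rangle^{-2m}\le K\langle l\rangle^{-2m}.
\]
Apply the Cauchy--Schwarz inequality in $k$ and sum over $l$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $h\le\langle4n\rangle^{-2m-4}$ and $t_1-t\le1$. Let $\phi=\langle\Sigma,z\rangle$ for a progressive vector field $z$, or $\phi=\langle\Sigma\otimes\Sigma,z\rangle$ for a progressive matrix field $z$. Then
\[
\E[\cN(\cS\phi)]\le K\,\E\int_t^{t_1}\|z_s\|_m^2\dd s ,
\]
where $K$ does not depend on $n$ or $h$.
\end{lemma}
\begin{proof}
Extend $z$ by zero outside $[t,t_1]$, and split $\phi=\phi^{\rm lo}+\phi^{\rm hi}$ with $\phi^{\rm lo}=\Pi_{4n}\phi$.

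\emph{High frequencies.} The spectra of $\Sigma$ and $\Sigma\otimes\Sigma$ lie in $\{|k|\le2n\}$. For such $k$ and $|l|>4n$, we have $\langle l\rangle\le2\langle l-k\rangle$. Young's convolution inequality and \eqref{eq:wiener} give
\begin{equation}\label{eq:hi}
\|\phi^{\rm hi}_s\|_m\le K\|z_s\|_m .
\end{equation}

\emph{Time averages.} Let
\[
(Az)_s:=\frac1h\int_{-\infty}^se^{-(s-\tau)/h}z_\tau\dd\tau,
\]
and let $\|\cdot\|$ be the norm of $L^2(\R;\bH^m)$, for fixed $\omega^0$. The operator $A$ is the Fourier multiplier $(1+ih\lambda)^{-1}$ in time. As $\sum_{l\in\mathbb{Z}}(1+(h\lambda+l)^2)^{-1}\le K$ for all $\lambda\in\R$, Plancherel's theorem yields
\begin{equation}\label{eq:bessel}
\sum_{l\in\mathbb{Z}}\|A(e^{ils/h}z)\|^2\le K\|z\|^2 .
\end{equation}
In the vector case $A\phi=\sum_j\langle\sigma_j,A(\rho_jz)\rangle$, so Lemma \ref{lem:tensor} and \eqref{eq:bessel} give
\begin{equation}\label{eq:avg}
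\|A\phi\|\le K\|z\| .
\end{equation}
In the matrix case, by \eqref{eq:diag},
\[
A\phi=\theta_n\operatorname{tr}Az+\sum_{j,j'}\big\langle\sigma_j\otimes\sigma_{j'},z_{jj'}\big\rangle,\qquad z_{jj'}:=A\big((\rho_j\rho_{j'}-\mathbf 1_{j=j'})z\big).
\]
Two applications of Lemma \ref{lem:tensor} bound the squared norm of the double sum by $K\sum_{j,j'}\|z_{jj'}\|^2$. The function $\rho_j\rho_{j'}-\mathbf 1_{j=j'}$ is a sum of at most four terms $\frac12e^{ils/h}$ with $l=\pm4^j\pm4^{j'}\neq0$, and such an $l$ determines the set $\{j,j'\}$. Thus \eqref{eq:bessel} gives \eqref{eq:avg} in this case as well.

\emph{Low frequencies.} The process $y:=A\phi^{\rm lo}=\Pi_{4n}A\phi$ is adapted and satisfies $h\dot y=\phi^{\rm lo}-y$. By the Cauchy--Schwarz inequality, \eqref{eq:wiener} and the choice of $h$,
\begin{equation}\label{eq:corr}
\sup_s\|hy_s\|_{m+2}^2\le\frac h2\int\|\phi^{\rm lo}_s\|_{m+2}^2\dd s\le\frac h2\langle4n\rangle^{2m+4}\int\|\phi_s\|_0^2\dd s\le K\|z\|^2 .
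\end{equation}
If $(u,Z)=\cS\phi$, then $w:=u+hy$ solves
\[
-\mathrm{d}w=\big(\Delta w+\phi^{\rm hi}+y-h\Delta y\big)\dd s-Z\dd W^0,\qquad w_{t_1}=hy_{t_1}.
\]
By \eqref{eq:hi}, \eqref{eq:avg} and \eqref{eq:corr}, these data satisfy $\cD\le K\|z\|^2$. Lemma \ref{lem:heat} bounds $(w,Z)$, and \eqref{eq:corr} bounds $u-w$.
\end{proof}

\begin{lemma}\label{lem:absorb}
Let $C=C^-+c\,\Sigma_{n,h}+C^+$ with $c\in(0,1]$. Suppose that $\|C(s)\|_{C^2}\le1$, $\|\partial_sC^-(s)\|_{C^2}\le\kappa$ and $\|C^+(s)\|_{C^2}\le\eta$ for all $s$. Then $C$ is $(1/c,\delta)$-absorbing with
\begin{equation}\label{eq:delta}
\delta=K\Big(\frac1n+\frac{h(1+\kappa)+\eta}{c}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $I_i=[t+2\pi hi,\,t+2\pi h(i+1))$, and let $\bar\beta_i$ be the average of $\beta$ over $I_i$. Set
\[
\gamma_s:=0\ \text{ on }I_0,\qquad\gamma_s:=\frac1c\langle\Sigma(s),\bar\beta_i\rangle_m=\frac1c\sum_j\rho_j(s)\langle\sigma_j,\bar\beta_i\rangle_m\ \text{ on }I_{i+1}.
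\]
This has the form required in Definition \ref{def:absorbing}. By the properties of the $\rho_j$,
\begin{equation}\label{eq:three}
\int_{I_{i+1}}\gamma^2=\frac{2\pi h}{c^2}\|\Pi_n\bar\beta_i\|_m^2,\qquad
\int_{I_{i+1}}c\,\Sigma\gamma=\Pi_n\int_{I_i}\beta,\qquad
\int_{I_{i+1}}\gamma=0 .
\end{equation}
Let $s\in I_k$. Summing the first identity over $i<k$ gives \eqref{eq:abs1}, because $2\pi hk\le s-t$. It also gives $\int_{I_{i+1}}|\gamma|\le2\pi h\beta^*_s/c$ for $i<k$. By the second identity,
\[
\int_{I_i}\beta-\int_{I_{i+1}}C\gamma=(I-\Pi_n)\int_{I_i}\beta-\int_{I_{i+1}}C^-\gamma-\int_{I_{i+1}}C^+\gamma .
\]
We have $\|(I-\Pi_n)\beta\|_{C^2}\le Kn^{-1}\|\beta\|_m$, and the third identity allows us to subtract from $C^-$ its value at an endpoint of $I_{i+1}$. The $C^2$-norm of the last display is therefore at most $Kh\,(n^{-1}+(h\kappa+\eta)/c)\beta^*_s$. Sum over $i\le k-2$. The parts of the integral in \eqref{eq:abs2} that are left over involve at most two intervals and contribute at most $Kh\beta^*_s/c$.
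\end{proof}

\begin{proposition}\label{prop:noise}
Let $\epsilon\in(0,1]$, and let $\delta:\mathbb{N}\times[1,\infty)\to(0,1]$ be any function. There are numbers $\Gamma_\ell\ge1$ and trigonometric polynomials $C^{(\ell)}$ in $(s,x)$, converging in $C^3$ uniformly in time to a field $C^{(\infty)}$, with the following property. For $\ell\in\mathbb{N}$ and $\ell\le\ell'\le\infty$, the field $C^{(\ell')}$ is regular, is $(\Gamma_\ell,\delta(\ell,\Gamma_\ell))$-absorbing, and satisfies $\sup_s\|C^{(\ell')}(s)\|_{C^3}\le\epsilon$.
\end{proposition}
\begin{proof}
Put $C^{(0)}=0$ and $C^{(\ell)}=C^{(\ell-1)}+c_\ell\Sigma_\ell$, where $\Sigma_\ell=\Sigma_{n_\ell,h_\ell}$, $c_\ell\le1$, $1/h_\ell\in\mathbb{N}$ and $h_\ell\le\langle4n_\ell\rangle^{-2m-4}$. The operator $\cK_{C^{(\ell)}}-\cK_{C^{(\ell-1)}}$ sends $(u,Z)$ to
\[
\cS\Big(c_\ell\big\langle\Sigma_\ell,\nabla Z+\nabla^2u\,C^{(\ell-1)}\big\rangle+\tfrac12c_\ell^2\big\langle\Sigma_\ell\otimes\Sigma_\ell,\nabla^2u\big\rangle\Big).
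\]
By Lemma \ref{lem:block}, its norm is at most $Kc_\ell(1+\sup_s\|C^{(\ell-1)}(s)\|_m)$. By \eqref{eq:wiener}, $\|c_\ell\Sigma_\ell(s)\|_{C^3}\le Kc_\ell$. Neither bound depends on $n_\ell$ or $h_\ell$.

We choose the parameters, and auxiliary numbers $\eta_\ell>0$, recursively. First take $c_\ell>0$ so small that the first bound is at most $2^{-\ell-1}$ and the second is at most $2^{-\ell}\min(\epsilon,\eta_1,\dots,\eta_{\ell-1})$. Put $\Gamma_\ell=1/c_\ell$. Then take $n_\ell$ large and $h_\ell,\eta_\ell$ small, so that \eqref{eq:delta} with $C^-=C^{(\ell-1)}$ is at most $\delta(\ell,\Gamma_\ell)$.

The fields converge, are bounded by $\epsilon$ and satisfy $\|C^{(\ell')}(s)-C^{(\ell)}(s)\|_{C^3}\le\eta_\ell$. Thus Lemma \ref{lem:absorb} gives the absorption property. The operators $\cK_{C^{(\ell)}}$ have norm at most $\frac12$ and converge in norm. Their limit is $\cK_{C^{(\infty)}}$, because the sources $\cC(u,Z)$ converge in mean square with values in $L^2(\T^d)$.
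\end{proof}

\section{The Stochastic HJB Equation and the Adjoint Equation}\label{sec:hjb}
In this section, $C$ is regular and the data have size at most $L$. Constants depend only on $d$ and $L$. We consider, on $[t,T]$, the system
\begin{align}
\mathrm{d}X_s&=H_p(X_s,\mu_s,\nabla u_s(X_s))\dd s+\sqrt2\dd W^1_s+C(s,X_s)\dd W^0_s,&X_t&=\xi,\label{eq:F}\\
-\mathrm{d}u_s&=\big(\Delta u_s+\cC_s(u_s,Z_s)+H(\cdot,\mu_s,\nabla u_s)\big)\dd s-Z_s\dd W^0_s,&u_T&=G(\cdot,\mu_T),\label{eq:B}
\end{align}
with $\mu_s=\cL(X_s\mid\cF^0_s)$. We require of a solution that $(u,Z)\in\bX$ and that $\|u_s\|_{m+1}$ be bounded by a deterministic constant.

\begin{lemma}\label{lem:apriori}
Let $(X,u,Z)$ solve \eqref{eq:F}--\eqref{eq:B}. Then $X$ and
\begin{equation}\label{eq:pqr}
p_s=\nabla u_s(X_s),\quad q_s=\sqrt2\nabla^2u_s(X_s),\quad r_s=\big(\nabla^2u_s\,C(s)+\nabla Z_s\big)(X_s),\quad N=0
\end{equation}
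solve \eqref{eq:ham}. Moreover, there is $M=M(d,L)\ge L$ such that, for all $s\in[t,T]$,
\begin{equation}\label{eq:apriori}
\|u_s\|_{m+1}^2+\E_s\int_s^T\|u_\tau\|_{m+2}^2+\|Z_\tau\|_{m+1}^2\dd\tau\le M^2,\qquad\E[\cN(u,Z)^4]\le K .
\end{equation}
\end{lemma}
\begin{proof}
The fields $u$, $Z$ and the drift in \eqref{eq:B} are square-integrable with values in $C^3$, so the It\^o--Wentzell formula applies to $u$ and $\nabla u$. Differentiating \eqref{eq:B}, we find that the drift of $-\partial_iu$ is
\[
\Delta\partial_iu+\cC(\partial_iu,\partial_iZ)+\langle H_p,\nabla\partial_iu\rangle+H_{x_i}+\langle\partial_iC,\nabla^2u\,C+\nabla Z\rangle .
\]
In the differential of $\partial_iu_s(X_s)$, the first three terms cancel. This proves \eqref{eq:pqr}.

The same computation applies to the solution of \eqref{eq:F} started from any $(s,x)$, with $\mu$ and $u$ kept fixed. Lemma \ref{lem:pbound} therefore gives $\|\nabla u_s\|_\infty\le K$. By \eqref{eq:moser}, $\|H(\cdot,\mu_s,\nabla u_s)\|_m\le K(1+\|u_s\|_{m+1})$. Hence \eqref{eq:linest} bounds the left side of the first inequality in \eqref{eq:apriori} by
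\[
K+K\int_s^T\operatorname*{ess\,sup}_{\Omega^0}\|u_\tau\|_{m+1}^2\dd\tau,
\]
and Gronwall's lemma gives that inequality. The second one follows from the energy inequality: a continuous adapted increasing process $V$ with $V_t=0$ and $\E_s[V_T-V_s]\le M^2$ for all $s$ satisfies $\E[V_T^k]\le k!\,M^{2k}$.
\end{proof}

\begin{definition}
A \emph{decoupling field} on $[t_0,T]$ is a map $U:[t_0,T]\times\cP\to\bH^{m+1}$, right-continuous in time and Lipschitz in the measure uniformly in time, with the following property. For all $t\in[t_0,T]$ and $\xi\in L^2(\Omega,\cF_t)$, the system \eqref{eq:F}--\eqref{eq:B} has a solution with $u_s=U(s,\mu_s)$ for $s\in[t,T]$. We write $\lambda(t)$ for the Lipschitz constant of $U(t,\cdot)$.
\end{definition}

By Lemma \ref{lem:apriori}, every decoupling field is bounded by $M$. The following extension result is proved in the appendix.

\begin{lemma}\label{lem:short}
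There is $K_1=K_1(d,L)\ge1$, and for every $\Lambda>0$ there is $\vartheta_\Lambda=\vartheta_\Lambda(d,L)>0$, such that a decoupling field on $[t_1,T]$ with $\lambda(t_1)\le\Lambda$ extends to $[(t_1-\vartheta_\Lambda)^+,T]$, with $\lambda\le K_1(1+\Lambda)$ on the new interval.
\end{lemma}

\section{The Coupling}\label{sec:coupling}
The step $\vartheta_\Lambda$ shrinks as $\Lambda$ grows, so Lemma \ref{lem:short} alone does not exclude a blow-up of $\lambda$ in finite time. We now prove an estimate on intervals whose length does not depend on $\lambda$.

\begin{lemma}\label{lem:coupling}
For all $L,\Gamma\ge1$ there are $K_2\ge1$ and $\vartheta\in(0,1]$, depending only on $d,L,\Gamma$, with the following property. Let $C$ be regular and $(\Gamma,\delta)$-absorbing, let the data have size at most $L$, and let $U$ be a decoupling field on $[t_0,T]$. Let $t_0\le t_1\le\min(t_0+\vartheta,T)$ and $\bar\lambda:=\sup_{[t_0,t_1]}\lambda$. If $K_2\delta(1+\bar\lambda)\le1$, then
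\[
1+\bar\lambda\le K_2\big(1+\lambda(t_1)\big).
\]
\end{lemma}
\begin{proof}
Here $K$ depends only on $d$, $L$ and $\Gamma$. By \eqref{eq:nemytskii}, the feedback
\[
b_s(\cdot,\mu):=H_p(\cdot,\mu,\nabla U(s,\mu))\in\bH^m
\]
is bounded by $K$ and is $K(1+\bar\lambda)$-Lipschitz in $\mu$ for $s\in[t_0,t_1]$. In particular, it is $K$-Lipschitz in $x$.

\emph{Step 1: The coupled process.} Fix $t\in[t_0,t_1]$ and $\nu,\nu'\in\cP$. Choose bounded $\cF^1_0$-measurable $\xi,\xi'$ with these laws and with $\E^1|\xi-\xi'|=\W(\nu,\nu')$. Let $(X,u,Z)$ be the solution from $(t,\xi)$ given by $U$. On $[t,t_1]$, let $X'$ solve
\begin{equation}\label{eq:coupled}
\mathrm{d}X'_s=b_s(X'_s,\mu'_s)\dd s+\sqrt2\dd W^1_s+C(s,X'_s)\big(\mathrm{d}W^0_s-\gamma_s\dd s\big),\qquad X'_t=\xi',
\end{equation}
where
\[
\mu'_s=\cL(X'_s\mid\cF^0_s),\qquad\gamma=\gamma[\beta],\qquad\beta_s=b_s(\cdot,\mu'_s)-b_s(\cdot,\mu_s).
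\]
The coefficients are bounded, and they are Lipschitz in the state and in the past of $\mu'$ for the supremum distance. So Picard iteration gives a unique solution. The process $\gamma$ is bounded and $\cF^0$-progressive; we set it to zero outside $[t,t_1]$. With $\Theta:=\sup_{[t,t_1]}\W(\mu_s,\mu'_s)$ and $\beta^*:=\beta^*_{t_1}$, we have
\begin{equation}\label{eq:beta}
\beta^*\le K,\qquad\beta^*\le K(1+\bar\lambda)\Theta,\qquad\int_t^{t_1}\gamma_s^2\dd s\le K\vartheta(\beta^*)^2 .
\end{equation}

\emph{Step 2: The forward estimate.} Let $R_s:=\int_t^s\beta_\tau-C(\tau)\gamma_\tau\dd\tau$. Then
\begin{multline*}
X'_s-X_s=\xi'-\xi+\int_t^sb_\tau(X'_\tau,\mu_\tau)-b_\tau(X_\tau,\mu_\tau)\dd\tau\\
+\int_t^sC(\tau,X'_\tau)-C(\tau,X_\tau)\dd W^0_\tau+Y_s,
\end{multline*}
where, by It\^o's formula,
\[
Y_s=\int_t^s\dot R_\tau(X'_\tau)\dd\tau=R_s(X'_s)-\int_t^s\nabla R_\tau(X'_\tau)\dd X'_\tau-\frac12\int_t^s\nabla^2R_\tau(X'_\tau)\dd\langle X'\rangle_\tau .
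\]
By \eqref{eq:abs2}, $\|R_s\|_{C^2}\le\delta\beta^*$. The diffusion coefficients of $X'$ are bounded by $K$, and by \eqref{eq:beta} so is the time integral of the absolute value of its drift. The BDG inequality gives
\[
\E\Big[\sup_s|Y_s|^4\,\Big|\,\cF_t\Big]^{1/4}\le K\delta\,\E_t[(\beta^*)^4]^{1/4}\le K\delta(1+\bar\lambda)\E_t[\Theta^4]^{1/4}.
\]
Lemma \ref{lem:forward} now yields
\[
\E_t[\Theta^4]^{1/4}\le K\W(\nu,\nu')+K\delta(1+\bar\lambda)\E_t[\Theta^4]^{1/4}.
\]
Since $\Theta$ is bounded, the last term can be absorbed if $K_2\ge2K$. Thus
\begin{equation}\label{eq:theta}
\E[\Theta^4]^{1/4}\le K\W(\nu,\nu').
\end{equation}

\emph{Step 3: The change of measure.} By Girsanov's theorem, $W':=W^0-\int_0^\cdot\gamma\dd s$ is a Brownian motion under a measure $\P'$ on $\Omega^0$ that is equivalent to $\P^0$. This change does not affect $\mu'$, which is computed under $\P^1$. Equation \eqref{eq:coupled} is the closed-loop equation with Lipschitz feedback $b$, driven by $(W^1,W')$. Hence $\mu'$ is the same functional of $W'$ as the conditional law of the solution from $(t,\xi')$ is of $W^0$. Therefore $u'_s:=U(s,\mu'_s)$, together with some $Z'$, satisfies the dynamics \eqref{eq:B} on $[t,t_1]$ with $\mu'$ and $W'$ in place of $\mu$ and $W^0$.

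By \eqref{eq:apriori}, the fourth moment of $\cN(u',Z')$ under $\P'$ is at most $K$. By \eqref{eq:beta}, so is the second moment of $\mathrm{d}\P^0/\mathrm{d}\P'$. The Cauchy--Schwarz inequality gives, under the original measure,
\begin{equation}\label{eq:Zprime}
\E[\cN(u',Z')^2]\le K .
\end{equation}

\emph{Step 4: The backward estimate.} The pair $(u'-u,Z'-Z)$ belongs to $\bX$ and solves \eqref{eq:linear} with
\[
\zeta=U(t_1,\mu'_{t_1})-U(t_1,\mu_{t_1}),\quad\phi=H(\cdot,\mu',\nabla u')-H(\cdot,\mu,\nabla u),\quad\psi=\gamma Z'.
\]
By \eqref{eq:nemytskii} and \eqref{eq:beta},
\[
\cD\le\lambda(t_1)^2\Theta^2+K\vartheta(1+\bar\lambda)^2\Theta^2\big(1+\cN(u',Z')\big).
\]
Combining \eqref{eq:linest}, \eqref{eq:theta} and \eqref{eq:Zprime}, we obtain
\[
\|U(t,\nu')-U(t,\nu)\|_{m+1}\le K\big(\lambda(t_1)+\sqrt\vartheta\,(1+\bar\lambda)\big)\W(\nu,\nu').
\]
Take the supremum over $t$, $\nu$, $\nu'$, and choose $\vartheta$ with $K\sqrt\vartheta\le\frac12$. The claim follows after enlarging $K_2$.
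\end{proof}

\begin{proposition}\label{prop:global}
For all $L,\Gamma\ge1$ there is $\delta(L,\Gamma)\in(0,1]$ such that, if $C$ is regular and $(\Gamma,\delta(L,\Gamma))$-absorbing, all data of size at most $L$ have a decoupling field on $[0,T]$.
\end{proposition}
\begin{proof}
Define
\[
\Lambda:=K_2^{\lceil L/\vartheta\rceil}(1+L),\qquad\Lambda':=K_1(1+\Lambda),\qquad\delta(L,\Gamma):=\frac1{K_2(1+\Lambda')} .
\]
None of these numbers depends on $C$. Suppose that a decoupling field on $[t_0,T]$ satisfies $\lambda\le\Lambda'$. Apply Lemma \ref{lem:coupling} on at most $\lceil L/\vartheta\rceil$ consecutive intervals, starting from $\lambda(T)\le L$. This shows that in fact $\lambda\le\Lambda$. By Lemma \ref{lem:short}, the field then extends to $[(t_0-\vartheta_\Lambda)^+,T]$, again with $\lambda\le\Lambda'$. Starting from $t_0=T$ and $U(T,\mu)=G(\cdot,\mu)$, we reach time zero in finitely many steps.
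\end{proof}

\section{The Uniqueness Theorem and the Sufficiency of the Maximum Principle}\label{sec:main}
From now on, $(\cF^0_t)$ is general. The solutions constructed in the filtration of $W^0$ remain solutions in this larger filtration.

\begin{theorem}[Restoration of uniqueness]\label{thm:main}
For every $d\ge1$ and $\epsilon\in(0,1]$, there is a continuous, $2\pi$-periodic map $C:\R\to C^3(\T^d;\R^d)$ with $\sup_t\|C(t)\|_{C^3}\le\epsilon$ that has the following property.

For every $T>0$ and all $H,G$ satisfying Assumption \ref{ass:data}, there are a constant $K$ and a bounded map $U:[0,T]\times\cP\to\bH^{m+1}$, Lipschitz in the measure uniformly in time, such that for all $t_0\in[0,T]$ and $x_0\in L^2(\Omega^1,\cF^1_{t_0})$:
\begin{enumerate}[(i)]
\item The system \eqref{eq:ham} with $X_{t_0}=x_0$ has exactly one solution $(X^*,p^*,q^*,r^*,N^*)$. It satisfies $N^*=0$ and $p^*_t=\nabla U(t,\mu^*_t)(X^*_t)$.
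\item If $(X,p,q,r,N)$ solves \eqref{eq:ham} with $X_{t_0}=x_0$ and with an additional square-integrable drift $\eta$ in the forward equation, then
\begin{equation}\label{eq:stability}
\sup_t\E\big[|X_t-X^*_t|^2+|p_t-p^*_t|^2\big]\le K\,\E\int_{t_0}^T|\eta_t|^2\dd t .
\end{equation}
\end{enumerate}
Moreover, $C$ is a uniform limit of trigonometric polynomials $C^{(\ell)}$ obeying the same bound. For fixed $T,H,G$, the conclusions also hold with $C^{(\ell)}$ in place of $C$ for all large $\ell$.
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:noise} to the function $\delta$ from Proposition \ref{prop:global}, and put $C=C^{(\infty)}$.

\emph{Truncation.} Given $T,H,G$, let $R$ be as in Lemma \ref{lem:pbound}. Take $\chi\in C_c^\infty(\R^d;[0,1])$ with $\chi=1$ on $\{|p|\le R+1\}$. The function $\chi(p)H$ satisfies (iii) with the same $L_0$. By Lemma \ref{lem:pbound}, the systems for $H$ and $\chi H$ have the same solutions, also in the presence of $\eta$. So we may assume that the data have size at most $L$ for some $L\in\mathbb{N}$.

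\emph{Existence.} For $L\le\ell\le\infty$, the field $C^{(\ell)}$ is regular and $(\Gamma_L,\delta(L,\Gamma_L))$-absorbing. Proposition \ref{prop:global} gives a decoupling field $U$ on $[0,T]$. Lemma \ref{lem:apriori} then gives a solution of the form stated in (i), from every initial time and state.

\emph{Stability.} Let $(X,p,q,r,N)$ be as in (ii), and put $D_t:=p_t-\nabla U(t,\mu_t)(X_t)$. Fix $t_0\le t<t_1\le T$ and $\xi\in L^2(\Omega^1,\cF^1_t)$, and let $(X',p')$ be the constructed solution from $(t,\xi)$. The map $(x,\mu)\mapsto\nabla U(t_1,\mu)(x)$ is Lipschitz, and so are $H_p$, $H_x$, $C$ and $C_x$. It remains to consider the product $C_x^*r$, for which we first show that $r'$ is bounded.

Since $\nabla U$ is Lipschitz in $x$, the term $\nabla^2u'\,C$ in \eqref{eq:pqr} is bounded. For $Z'$, note that $U(s+h,\mu'_s)$ is $\cF^0_s$-measurable, so that
\[
\E_s\|u'_{s+h}-\E_su'_{s+h}\|_{m+1}^2\le\E_s\|U(s+h,\mu'_{s+h})-U(s+h,\mu'_s)\|_{m+1}^2\le Kh .
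\]
Apply $\Pi_n$, sum over a partition of an interval $[s,s']$ and let its mesh tend to zero. The drift of $\Pi_nu'$ is square-integrable and does not contribute in the limit. We obtain $\E_s\int_s^{s'}\|\Pi_nZ'\|_{m+1}^2\dd\tau\le K(s'-s)$ for all $n$ and $s<s'$. Hence $\|Z'\|_{m+1}\le K$ and $|r'|\le K$ almost everywhere. It follows that
\[
|C_x^*(s,X_s)r_s-C_x^*(s,X'_s)r'_s|\le|r_s-r'_s|+K|X_s-X'_s| .
\]

As $\W(\mu_s,\mu'_s)^2\le\E^1|X_s-X'_s|^2$, the standard estimates for Lipschitz SDEs and BSDEs on $[t,t_1]$ now give
\begin{align*}
\sup_s\E_t|X_s-X'_s|^2&\le K\,\E_t\Big[|X_t-\xi|^2+\int_t^{t_1}|p_s-p'_s|^2+|\eta_s|^2\dd s\Big],\\
\sup_s\E_t|p_s-p'_s|^2&\le K\Big(\E_t|D_{t_1}|^2+\sup_s\E_t|X_s-X'_s|^2\Big).
\end{align*}
If $t_1-t\le1/(2K^2)$, the integral of $|p-p'|^2$ can be absorbed. Using $p'_t=\nabla U(t,\cL(\xi))(\xi)$, we get, with a larger $K$,
\[
\E_t|D_t|^2\le K\,\E^1|X_t-\xi|^2+K\,\E_t\Big[|D_{t_1}|^2+\int_t^{t_1}|\eta_s|^2\dd s\Big]\qquad\P^0\text{-a.s.}
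\]
Taking the infimum over a countable dense set of $\xi$ removes the first term on the right. Since $D_T=0$, backward induction gives $\sup_t\E|D_t|^2\le K\E\int|\eta|^2\dd t$.

Thus $X$ solves the Lipschitz closed-loop equation of $X^*$, up to a drift bounded by $K|D|+|\eta|$. Gronwall's lemma yields \eqref{eq:stability}. For $\eta=0$ we obtain $(X,p)=(X^*,p^*)$, and then the martingale parts agree as well.
\end{proof}

We return to the control problem \eqref{eq:cost}--\eqref{eq:state}. For $\alpha\in\A$, let $p^\alpha$ be its first adjoint state (cf. \cite[(4.1)]{SS}), given by
\[
\mathrm{d}p_t=-\big(f_\mu(\mu_t)(X_t)+C_x^*(t,X_t)r_t\big)\dd t+q_t\dd W^1_t+r_t\dd W^0_t+\mathrm{d}N_t,\quad p_T=g_\mu(\mu_T)(X_T).
\]
We write $\|\alpha\|^2=\E\int|\alpha_t|^2\dd t$, and $J(t,\xi,\alpha)$ for the cost when the state starts from $\xi\in L^2(\Omega^1,\cF^1_t)$ at time $t$.

\begin{theorem}[Sufficiency of the maximum principle]\label{thm:control}
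Let $C$ be the field from Theorem \ref{thm:main}. Suppose that $f$ and $g$ are Lions differentiable with $f_\mu(\mu)(x)=F_x(x,\mu)$ and $g_\mu(\mu)(x)=G_x(x,\mu)$, where $F$ and $G$ are Lipschitz from $\cP$ to $C^{d+6}(\T^d)$. Then, for every horizon and initial state:
\begin{enumerate}[(i)]
\item Exactly one control $\alpha^*$ satisfies $\alpha^*=-p^{\alpha^*}$, and it is the unique optimal control.
\item There is $K$ such that, for all $\alpha\in\A$,
\begin{equation}\label{eq:PL}
K^{-1}\|\alpha-\alpha^*\|^2\le J(\alpha)-J(\alpha^*)\le K\|\alpha+p^\alpha\|^2 .
\end{equation}
\item The value function $v(t,\cL(\xi))=\inf_\alpha J(t,\xi,\alpha)$ is Lions differentiable everywhere. Its derivative $v_\mu(t,\mu)(x)=\nabla U(t,\mu)(x)$ is Lipschitz in $(x,\mu)$, uniformly in $t$, and $p^{\alpha^*}_t=v_\mu(t,\mu^*_t)(X^*_t)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The functions $H=-\frac12|p|^2+F$ and $G$ satisfy Assumption \ref{ass:data}. We first show that
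\begin{multline}\label{eq:expansion}
\Big|J(t,\xi',\alpha')-J(t,\xi,\alpha)-\E\langle p^\alpha_t,\xi'-\xi\rangle-\E\int_t^T\langle\alpha_s+p^\alpha_s,\alpha'_s-\alpha_s\rangle\dd s\Big|\\
\le K\big(\E|\xi'-\xi|^2+\|\alpha'-\alpha\|^2\big).
\end{multline}
Let $X,X'$ be the two states, and let $Y$ be the first variational process,
\[
\mathrm{d}Y_s=(\alpha'_s-\alpha_s)\dd s+C_x(s,X_s)Y_s\dd W^0_s,\qquad Y_t=\xi'-\xi .
\]
The quantity $\E\sup|X'-X|^2$ is bounded by the right side of \eqref{eq:expansion}. The process $X'-X-Y$ is a stochastic integral whose integrand is at most $|X'-X-Y|+K|X'-X|^2$. The BDG inequality with exponent one, iterated over short intervals, gives $\E\sup|X'-X-Y|\le K\E\sup|X'-X|^2$. As $F_x$ and $G_x$ are bounded and Lipschitz, the part of the cost involving $f$ and $g$ changes by
\[
\E\Big[\int_t^T\langle F_x(X_s,\mu_s),Y_s\rangle\dd s+\langle G_x(X_T,\mu_T),Y_T\rangle\Big],
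\]
up to an error of the required size. By It\^o's formula for $\langle p^\alpha,Y\rangle$, this equals $\E\langle p^\alpha_t,\xi'-\xi\rangle+\E\int_t^T\langle p^\alpha,\alpha'-\alpha\rangle\dd s$. Expanding the quadratic control cost proves \eqref{eq:expansion}.

For any $\alpha$, the state and $p^\alpha$ solve \eqref{eq:ham} with the additional drift $\eta=\alpha+p^\alpha$. By Theorem \ref{thm:main}, $\alpha^*:=-p^*$ is the only control with $\eta=0$, and
\begin{equation}\label{eq:errorbound}
\|\alpha-\alpha^*\|\le\|\alpha+p^\alpha\|+\|p^\alpha-p^*\|\le K\|\alpha+p^\alpha\| .
\end{equation}
Choosing $\xi'=\xi$ and $\alpha'=\alpha-(\alpha+p^\alpha)/(2K)$ in \eqref{eq:expansion} gives
\[
\|\alpha+p^\alpha\|^2\le4K\big(J(\alpha)-\inf J\big).
\]
So every minimizing sequence converges to $\alpha^*$. Expanding at $\alpha^*$ gives $|J(\alpha)-J(\alpha^*)|\le K\|\alpha-\alpha^*\|^2$, hence $J(\alpha^*)=\inf J$. These two inequalities and \eqref{eq:errorbound} prove (i) and (ii).

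The same argument applies from any $(t,\xi)$. The optimal control is a feedback, so the optimal cost depends on $\xi$ only through its law. Using the optimal control for $\xi$ as both $\alpha$ and $\alpha'$ in \eqref{eq:expansion}, we get
\[
v(t,\cL(\xi'))\le v(t,\cL(\xi))+\E\big\langle\nabla U(t,\cL(\xi))(\xi),\xi'-\xi\big\rangle+K\E|\xi'-\xi|^2 .
\]
Exchanging $\xi$ and $\xi'$ and using the Lipschitz continuity of $\nabla U$ gives the matching lower bound. This proves (iii).
\end{proof}

Finally, we turn to games. For a given flow $\mu$, let
\[
J^\mu(\alpha):=\E\Big[\int_0^Tf(X^\alpha_t,\mu_t,\alpha_t)\dd t+G(X^\alpha_T,\mu_T)\Big],
\]
where $X^\alpha$ solves \eqref{eq:state}. An \emph{equilibrium} is a pair $(\alpha,\mu)$ such that $\alpha$ minimizes $J^\mu$ over $\A$ and $\mu_t=\cL(X^\alpha_t\mid\cF^0_t)$.

\begin{theorem}[Uniqueness of equilibria]\label{thm:game}
Let $C$ be the field from Theorem \ref{thm:main}. Let $f(x,\mu,a)$ be continuous, $C^1$ in $(x,a)$ and strongly convex in $a$, with $|f_x|+|f_a|\le K(1+|a|)$. Suppose that $H(x,\mu,p):=\min_a\{\langle a,p\rangle+f(x,\mu,a)\}$ and $G$ satisfy Assumption \ref{ass:data}. Then, for every horizon and initial state, the game has exactly one equilibrium, and its flow $\mu$ is adapted to $W^0$.
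\end{theorem}
\begin{proof}
Let $(\alpha,\mu)$ be an equilibrium. Let $p$ solve the backward equation in \eqref{eq:ham} with $f_x(X,\mu,\alpha)$ in place of $H_x$. By duality with the first variational process, as above, the G\^ateaux derivative of $J^\mu$ at $\alpha$ is $f_a(X,\mu,\alpha)+p$, and it must vanish. Thus $\alpha$ attains the minimum defining $H$. By the envelope theorem, $\alpha=H_p(X,\mu,p)$ and $f_x(X,\mu,\alpha)=H_x(X,\mu,p)$. So the equilibrium yields a solution of \eqref{eq:ham}, and there is at most one.

Conversely, let $(X^*,u,Z)$ be the solution of \eqref{eq:F}--\eqref{eq:B} constructed for Theorem \ref{thm:main}, with flow $\mu$. The proof of Lemma \ref{lem:apriori} gives $|\nabla u|\le R$, so the truncation of $H$ has no effect. For any $\alpha\in\A$, the It\^o--Wentzell formula gives
\[
J^\mu(\alpha)-\E[u_0(x_0)]=\E\int_0^T\big(f(\cdot,\mu_t,\alpha_t)+\langle\alpha_t,\nabla u_t\rangle-H(\cdot,\mu_t,\nabla u_t)\big)(X^\alpha_t)\dd t\ge0 .
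\]
Equality holds for $\alpha_t=H_p(X^*_t,\mu_t,\nabla u_t(X^*_t))$, whose state is $X^*$.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item By \eqref{eq:expansion}, $\alpha+p^\alpha$ is the gradient of $J$. So \eqref{eq:PL} contains a global Polyak--\L ojasiewicz inequality. For a sufficiently small step $\tau>0$, each iteration $\alpha\mapsto\alpha-\tau(\alpha+p^\alpha)$ reduces $J(\alpha)-J(\alpha^*)$ by a fixed factor. The adjoint gradient method therefore converges to the global optimum from every initial guess, although $J$ need not be convex.
\item Theorem \ref{thm:control}(iii) proves, for the present class of problems, the relation for the first adjoint state proposed in \cite[Remark 6.3]{SS}, without assuming any regularity of $v$. We make no claim about the second and third adjoint states. They drop out of the maximum condition here, because the control enters only the drift.
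\item The proof uses the idiosyncratic noise through Lemma \ref{lem:heat}. It gives no useful modulus of continuity of $C$ in time, and the constants it provides are very large when $\epsilon$ is small.
\end{enumerate}
\end{remark}

\section{A Simple Example}\label{sec:example}
We compare our noise with an additive one in a synchronization problem. Let $d=1$, let $x_0$ be uniformly distributed on $\T$, and take $f=0$ and
\[
g(\mu)=-\kappa\Big|\int e^{ix}\mu(\mathrm{d}x)\Big|^2,\qquad\text{so that}\qquad G(x,\mu)=-2\kappa\int\cos(x-y)\,\mu(\mathrm{d}y).
\]

Suppose first that $C\equiv c$ is constant, possibly zero or very large. Under $\alpha=0$, the conditional law stays uniform. Hence $G_x(\cdot,\mu_T)=0$ and the adjoint state vanishes. So $\alpha=0$ satisfies the maximum principle, and its cost is zero.

Now use the control $\alpha_t=-\sin Y_t$, where $Y_t=X_t-cW^0_t$. Then $\mathrm{d}Y_t=-\sin Y_t\dd t+\sqrt2\dd W^1_t$, and It\^o's formula gives
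\[
\theta:=\E[\cos Y_T]=\int_0^Te^{-(T-t)}\E[\sin^2Y_t]\dd t>0 .
\]
Since $g$ is invariant under rotations, $J(\alpha)\le T/2-\kappa\theta^2$. This is negative for $\kappa>T/(2\theta^2)$. For such $\kappa$, the maximum principle has a non-optimal solution, whatever the strength of the additive noise.

With the field $C$ from Theorem \ref{thm:main}, Theorem \ref{thm:control} applies for all $\kappa$ and $T$. The maximum principle then has exactly one solution, and this solution is optimal.

\appendix
\section{Short-Time Existence and Stability}
We first record a stability estimate for conditional laws.

\begin{lemma}\label{lem:forward}
Let $k\in\{2,4\}$ and $t_1-t\le1$. Let $X,X'$ be It\^o processes on $[t,t_1]$ with bounded coefficients and conditional laws $\mu,\mu'$. Suppose that
\[
X'_s-X_s=\xi'-\xi+\int_t^sa_\tau\dd\tau+\int_t^sc_\tau\dd W^0_\tau+Y_s,
\]
where $|a|+|c|\le K'(|X'-X|+\W(\mu,\mu'))$ and $\E[\sup_s|Y_s|^k\mid\cF_t]\le\Xi^k$ for an $\cF^0_t$-measurable $\Xi\ge0$. Then, with $K$ depending only on $d$ and $K'$,
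\[
\E_t\Big[\sup_s\W(\mu_s,\mu'_s)^k\Big]^{1/k}\le K\big(\E^1|\xi'-\xi|+\Xi\big).
\]
\end{lemma}
\begin{proof}
Put $V_s=\sup_{[t,s]}|X'-X|$ and $w_s=\E_t[\sup_{[t,s]}\W(\mu,\mu')^k]$. The BDG inequality and Gronwall's lemma, applied conditionally on $\cF_t$, give
\[
\E[V_s^k\mid\cF_t]^{1/k}\le K\Big(|\xi'-\xi|+\Xi+\Big(\int_t^sw_\tau\dd\tau\Big)^{1/k}\Big).
\]
We have $\sup_{[t,s]}\W(\mu,\mu')\le\E^1V_s$. Minkowski's and Jensen's inequalities therefore give $w_s^{1/k}\le\E^1\big[\E[V_s^k\mid\cF_t]^{1/k}\big]$. Insert the previous bound and apply Gronwall's lemma to $w$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:short}]
Fix $t\le t_1$ with $\vartheta:=t_1-t\le1$, and fix $\xi\in L^2(\Omega,\cF_t)$. Let $\mathcal B$ be the set of $\cF^0$-progressive processes $u$ on $[t,t_1]$ with $\|u_s\|_{m+1}^2\le K_0(M^2+1)$. It is complete for the norm of $L^2(\Omega^0\times[t,t_1];\bH^{m+1})$.

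For $u\in\mathcal B$, equation \eqref{eq:F} is a conditional McKean--Vlasov SDE with bounded Lipschitz coefficients, so it has a unique solution $X$, with flow $\mu$. Let $(\tilde u,\tilde Z)$ solve \eqref{eq:linear} with
\[
\zeta=U(t_1,\mu_{t_1}),\qquad\phi=H(\cdot,\mu,\nabla u),\qquad\psi=0 .
\]
By \eqref{eq:linest} and \eqref{eq:nemytskii}, $\|\tilde u_s\|_{m+1}^2\le K_0(M^2+K\vartheta)$. So $\tilde u\in\mathcal B$ if $K\vartheta\le1$. For two inputs $(\xi,u)$ and $(\xi',u')$, Lemma \ref{lem:forward} with $k=2$, \eqref{eq:nemytskii} and \eqref{eq:linest} give
\[
\E_t\sup_s\|\tilde u_s-\tilde u'_s\|_{m+1}^2\le K(1+\Lambda)^2\Big(\big(\E^1|\xi-\xi'|\big)^2+\E_t\int_t^{t_1}\|u_s-u'_s\|_{m+1}^2\dd s\Big),
\]
where $K=K(d,L)\ge1$. Choose $\vartheta_\Lambda$ with $K(1+\Lambda)^2\vartheta_\Lambda\le\frac12$. For $\vartheta\le\vartheta_\Lambda$, the map $u\mapsto\tilde u$ is then a contraction, and the fixed points for $\xi$ and $\xi'$ satisfy
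\begin{equation}\label{eq:fixedpoints}
\|u_t-u'_t\|_{m+1}\le K_1(1+\Lambda)\,\E^1|\xi-\xi'|\qquad\P^0\text{-a.s.}
\end{equation}

Suppose that $\xi$ depends only on $\omega^1$ and has law $\nu$. The Picard iterates started from zero, and their flows, are adapted to the increments of $W^0$ after $t$. They depend on $\xi$ only through $\nu$, because each flow is obtained by integrating against $\nu$ the conditional laws of the solutions with deterministic starting points. So $U(t,\nu):=u_t$ is well defined and deterministic. By \eqref{eq:fixedpoints} for an optimal coupling, it is $K_1(1+\Lambda)$-Lipschitz in $\nu$.

For general $\xi$, apply \eqref{eq:fixedpoints} with $\xi'$ in a countable dense subset of $L^2(\Omega^1,\cF^1_t)$. This gives $u_t=U(t,\mu_t)$. The restriction of the fixed point to $[s,t_1]$ is the fixed point for the initial state $X_s$, so $u_s=U(s,\mu_s)$ almost surely for every $s$. Starting from $(t,\nu)$, we obtain
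\[
\|U(s,\nu)-U(t,\nu)\|_{m+1}\le\E\|u_s-u_t\|_{m+1}+K_1(1+\Lambda)\E\,\W(\mu_s,\nu)\longrightarrow0\qquad(s\downarrow t).
\]
Hence $U$ is right-continuous, and $u_s=U(s,\mu_s)$ holds for all $s$ simultaneously. Finally, concatenate with the solution on $[t_1,T]$ that starts from $X_{t_1}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCCD} E. Bayraktar, A. Cecchin, A. Cohen and F. Delarue. Finite state mean field games with Wright--Fisher common noise. \emph{J. Math. Pures Appl.} 147, 2021.
\bibitem{Bismut} J.-M. Bismut. An introductory approach to duality in optimal stochastic control. \emph{SIAM Rev.} 20, 1978.
\bibitem{BC} A. Briani and P. Cardaliaguet. Stable solutions in potential mean field game systems. \emph{NoDEA} 25, 2018.
\bibitem{BLM} R. Buckdahn, J. Li and J. Ma. A stochastic maximum principle for general mean-field systems. \emph{Appl. Math. Optim.} 74, 2016.
\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions. \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.
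\bibitem{CJ} P. Cardaliaguet and B. Jourdain. Regularization of a mean-field SDE by an additive common noise: The conditional expectation case. arXiv:2605.11785, 2026.
\bibitem{CS} P. Cardaliaguet and P. E. Souganidis. Regularity of the value function and quantitative propagation of chaos for mean field control problems. \emph{NoDEA} 30, 2023.
\bibitem{CD15} R. Carmona and F. Delarue. Forward--backward stochastic differential equations and controlled McKean--Vlasov dynamics. \emph{Ann. Probab.} 43, 2015.
\bibitem{CD} R. Carmona and F. Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I, II}. Springer, 2018.
\bibitem{CNW} G. Cui, T. Nie and G. Wang. Connection between MP and DPP for mean-field stochastic optimal control problems. arXiv:2610.18437, 2026.
\bibitem{Del02} F. Delarue. On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. \emph{Stochastic Process. Appl.} 99, 2002.
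\bibitem{Del19} F. Delarue. Restoring uniqueness to mean-field games by randomizing the equilibria. \emph{Stoch. Partial Differ. Equ. Anal. Comput.} 7, 2019.
\bibitem{DMS} F. Delarue, M. Martini and G. E. Sodini. HJB equations driven by the Dirichlet--Ferguson Laplacian in Wasserstein--Sobolev spaces. arXiv:2511.03522, 2025.
\bibitem{DO} F. Delarue and Y. Ouknine. Intrinsic regularization by noise for $1d$ mean field games. Preprint, 2024.
\bibitem{FT} R. Foguen Tchuendom. Uniqueness for linear-quadratic mean field games with common noise. \emph{Dyn. Games Appl.} 8, 2018.
\bibitem{GMMZ} W. Gangbo, A. R. M\'esz\'aros, C. Mou and J. Zhang. Mean field games master equations with nonseparable Hamiltonians and displacement monotonicity. \emph{Ann. Probab.} 50, 2022.
\bibitem{HM} M. Hairer and J. C. Mattingly. Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing. \emph{Ann. of Math.} 164, 2006.
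\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6, 2006.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2, 2007.
\bibitem{MPY} J. Ma, P. Protter and J. Yong. Solving forward-backward stochastic differential equations explicitly: a four step scheme. \emph{Probab. Theory Related Fields} 98, 1994.
\bibitem{Marx} V. Marx. Infinite-dimensional regularization of McKean--Vlasov equation with a Wasserstein diffusion. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 57, 2021.
\bibitem{MZZ} C. Mou, J. Zhang and J. Zhou. Local well-posedness of general mean field game master equations. arXiv:2606.29132, 2026.
\bibitem{Peng90} S. Peng. A general stochastic maximum principle for optimal control problems. \emph{SIAM J. Control Optim.} 28, 1990.
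\bibitem{Peng92} S. Peng. Stochastic Hamilton--Jacobi--Bellman equations. \emph{SIAM J. Control Optim.} 30, 1992.
\bibitem{SS} J. B. Spille and W. Stannat. Peng's maximum principle for McKean--Vlasov stochastic differential equations with common noise. arXiv:2606.06193, 2026.
\bibitem{SL} H. J. Sussmann and W. Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. \emph{Proc. 30th IEEE Conference on Decision and Control}, 1991.
\bibitem{Taylor} M. E. Taylor. \emph{Partial Differential Equations III: Nonlinear Equations}. Second edition, Springer, 2011.
\end{thebibliography}

\end{document}
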